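\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{sketchproof}{\par\noindent\textit{Proof Idea:}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deriving Tempered and Catastrophic Overfitting\\ in Kernel Ridgeless Regression from One Identity}
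\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Lucchi, Kratsios and Belius classified the overfitting of kernel ridgeless regression with independent sub-Gaussian features: it is tempered for polynomial eigen-decay and catastrophic for exponential eigen-decay. We give a short proof of this classification and of the accompanying condition number bounds. The upper bound and both lower bounds come from cutting the interpolation equation at a suitable index. No general risk bound is imported, and the only probabilistic input is concentration for a single sub-Gaussian vector. The exponential case needs a correction. A test error of order at least $N$, the sample size, cannot hold with a fixed constant and probability tending to one, even for Gaussian features. We prove this, and we establish the order $N$ at every fixed confidence level.
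\end{abstract}

\section{Introduction}

A kernel interpolant fits the label noise exactly. Following \cite{mallinar}, its overfitting is called \emph{tempered} if the test error stays between two positive constants as the sample size $N$ grows, and \emph{catastrophic} if the test error diverges. The main theorem of Cheng, Lucchi, Kratsios and Belius \cite[Theorem 4.2]{cheng} says that, for independent sub-Gaussian features, the eigenspectrum decides between the two. Polynomial decay gives an error of order one, and exponential decay gives an error of order at least $N$.

Their proof bounds condition numbers and then appeals to the general upper and lower risk bounds of Tsigler and Bartlett \cite{tsigler}. Most of the work lies in those imported results. We show that the classification can be obtained without them.

\paragraph{Contributions}
\begin{enumerate}
\item We prove tempered overfitting for polynomial decay at full strength, including the refined bias bound and the exponentially small failure probability (Theorem \ref{thm:main}, part 1). The proof uses one identity and one net argument.
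\item For exponential decay, the same identity and a diagonal dominance argument give a test error of at least $\sigma^2N/t$ with probability $1-Ce^{-ct}$, for all $1\le t\le N$ (Theorem \ref{thm:main}, part 2).
\item The second statement is weaker than the literal claim of \cite{cheng}, where the constant in front of $N$ does not depend on the confidence level. We show that the literal claim is false (Proposition \ref{prop:sharp}).
\end{enumerate}

\paragraph{Motivation}
The theory in \cite{bartlett,tsigler} is built to detect when the variance tends to zero. The question here is only whether the variance is of order one or much larger. For this it is enough to know how much of the labels is fitted by the first $m$ features.

\paragraph{Organization of the Paper}
\begin{enumerate}
\item Section \ref{sec:previous} compares our argument with earlier ones and credits the ideas we borrow.
\item Section \ref{sec:setting} fixes the model and records the identity.
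\item Section \ref{sec:main} states the results, and Section \ref{sec:discussion} comments on their scope.
\item Appendix \ref{app:proof} contains the complete proofs, and Appendix \ref{app:tech} the standard tools.
\end{enumerate}

\section{Previous Work}\label{sec:previous}

\subsection{Test Error on Ridgeless Regression}
Splitting the features into a head and a tail is the basic idea of \cite{bartlett,tsigler}. It also underlies the kernel results \cite{barzilai,cheng2} and the recent extension to other norms \cite{barzilai2}. The upper bound of \cite{tsigler} expands the risk into six terms involving the extreme eigenvalues of several random matrices. Its lower bound needs a separate argument, which applies the Sherman--Morrison formula to every feature.

The closest argument to ours for polynomial decay is that of Chinot and Lerasle \cite{chinot}, for Gaussian features. They bound the norm of the interpolant through the smallest eigenvalue of the kernel matrix, and we do the same. They then compare empirical and population norms by a generic chaining bound for quadratic processes. We replace that step by identity \eqref{eq:cut}. Our treatment of the bias follows the head and tail estimate of Hinrichs, Krieg, Novak, Prochno and Ullrich \cite{hinrichs} for random sections of ellipsoids.

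\subsection{Overfitting}
The classification was proposed in \cite{mallinar} and refined in \cite{zhou}, on the basis of a closed-form risk estimate for Gaussian design. For exponential decay, \cite{cheng} invokes a lower bound from \cite{tsigler}. The constant in that bound deteriorates unless the normalized effective rank $\sum_{k>l}\lambda_k/(N\lambda_{l+1})$ stays away from zero. Under exponential decay this quantity has order $1/N$, so the bound does not give linear growth. We know of no earlier valid proof of linear growth under sub-Gaussian design.

Our proof uses dual bases, a standard device for smallest singular values \cite{rv08,tao} that \cite{cheng} also uses in the Gaussian case. Diagonal dominance is the classical Levy--Desplanques argument. The use of Markov's inequality to count bad summands is taken from \cite{bartlett}.

\subsection{Comparison to other Results}
Table \ref{table} lists what each route to the test error requires. The results of \cite{tsigler,chinot} cover more general spectra than ours. Numbered statements of \cite{cheng} refer to its arXiv version.

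\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs}\label{table}
\begin{tabular}{llll}
\toprule
 & \cite{cheng} with \cite{tsigler} & \cite{chinot} & This paper\\
\midrule
Features & sub-Gaussian & Gaussian & sub-Gaussian\\
Upper bound of order $1$ & six-term expansion & generic chaining & \eqref{eq:cut} at $m=\lfloor N/\eta\rfloor$\\
Lower bound of order $1$ & Sherman--Morrison & generic chaining & \eqref{eq:cut} at $m=LN$\\
Lower bound of order $N$ & claimed, see above & not treated & \eqref{eq:cut} at $m=N-r$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting}\label{sec:setting}

Consider a kernel $\sum_{k=1}^M\lambda_k\psi_k(x)\psi_k(x')$ with orthonormal eigenfunctions $\psi_k$, eigenvalues $\lambda_1\ge\dots\ge\lambda_M>0$ and reproducing kernel Hilbert space $\Hs$. For inputs $x_1,\dots,x_N$, let $\Psi=[\psi_k(x_i)]\in\R^{M\times N}$ have rows $z_1,\dots,z_M\in\R^N$. With $\Lambda=\operatorname{diag}(\lambda_k)$, the kernel matrix is
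\[
\K=\Psi^\top\Lambda\Psi=\sum_{k=1}^M\lambda_kz_kz_k^\top .
\]

\begin{assumption}[Interpolation]\label{ass:int}
We have $\eta N\le M<\infty$, where $\eta$ is a sufficiently large integer depending only on the constant $\kappa$ below.
\end{assumption}

\begin{assumption}[Sub-Gaussian design]\label{ass:sg}
The columns of $\Psi$ and the features of the test point are i.i.d.\ copies of a vector $\psi\in\R^M$ with $\E\psi\psi^\top=\I$. The entries of $\psi$ are independent and have sub-Gaussian norm at most $\kappa$.
\end{assumption}

The entries need not be centered, continuous or identically distributed. \emph{Gaussian design} means $\psi\sim\mathcal N(0,\I)$. For fixed $a>0$ and $b\ge1$, the decay is \emph{polynomial} if $\lambda_kk^{1+a}\in[1/b,b]$ for all $k$, and \emph{exponential} if $\lambda_ke^{ak}\in[1/b,b]$ for all $k$. The positive constants $c,C$ depend only on $a,b,\kappa$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$.

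Identify a function $\sum_kg_k\psi_k$ with $g\in\R^M$. Its $L^2$ norm is $\|g\|$, its norm in $\Hs$ is $\|g\|_\Hs=\|\Lambda^{-1/2}g\|$, and its values on the sample are $\Psi^\top g$. If $\K$ is invertible, the minimum-norm interpolant of $y\in\R^N$ is $\W y$, where
\[
\W=\Lambda\Psi\K^{-1}.
\]
The labels are $y=\Psi^\top f^\star+\epsilon$, with a fixed target $f^\star=\Lambda^{1/2}\theta^\star$. The noise is independent of $\Psi$ and has i.i.d.\ centered entries of variance $\sigma^2>0$. The test error is
\[
\Risk=\E_\epsilon\|f^\star-\W y\|^2=\B+\V,\qquad
\B=\|f^\star-\W\Psi^\top f^\star\|^2,\qquad \V=\sigma^2\|\W\|_F^2 .
\]

The subscripts $\le m$ and $>m$ select features. Thus $\W_{\le m}$ consists of the first $m$ rows of $\W$, and $\K_{>m}=\sum_{k>m}\lambda_kz_kz_k^\top$. If $m\ge M$, the tail is empty. Multiplying $\K_{\le m}=\K-\K_{>m}$ by $\K^{-1}$ gives the identity of the title:
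\begin{equation}\label{eq:cut}
\boxed{\ \Psi_{\le m}^\top\W_{\le m}=\I-\K_{>m}\K^{-1}.\ }
\end{equation}
For the other rows of $\W$, the equality $\|\W y\|_\Hs^2=y^\top\K^{-1}y$ gives
\begin{equation}\label{eq:tail}
\|\W_{>m}y\|^2\le\lambda_m\|\W y\|_\Hs^2\le\lambda_m\|y\|^2/\smin(\K).
\end{equation}

\section{Main Result}\label{sec:main}

Assumptions \ref{ass:int} and \ref{ass:sg} are in force from now on. Invertibility of $\K$ is part of each conclusion.

\subsection{Condition Number}

\begin{theorem}[Condition number]\label{thm:cond}\leavevmode
\begin{enumerate}
\item For polynomial decay, $\smax(\K)/\smin(\K)\le C\lambda_1/\lambda_N$ with probability at least $1-Ce^{-cN}$.
\item For exponential decay, Gaussian design and $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cN}$,
\[
\frac{c}{\log(2/\delta)}\,\frac{N\lambda_1}{\lambda_N}\le\frac{\smax(\K)}{\smin(\K)}\le\frac{C}{\delta^2}\,\frac{N\lambda_1}{\lambda_N}.
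\]
\end{enumerate}
\end{theorem}
\begin{sketchproof}
A net argument gives $\smax(\K)\asymp N\lambda_1$ and $\smin(\K)\ge N\lambda_{\eta N}/4$. For part 2 we follow \cite{cheng} and bound $\smin(\K)$ through the distance of each of $z_1,\dots,z_N$ from the span of the others. See Appendix \ref{app:cond}.
\end{sketchproof}

\subsection{Classifying Overfitting Regimes}

\begin{theorem}[Tempered and catastrophic overfitting]\label{thm:main}\leavevmode
\begin{enumerate}
\item For polynomial decay, with probability at least $1-Ce^{-cN}$,
\[
c\sigma^2\le\V\le C\sigma^2,\qquad \B\le C\sum_{k=1}^M\min\{\lambda_k,\lambda_N\}(\theta_k^\star)^2 .
\]
In particular, $c\sigma^2\le\Risk\le C(\sigma^2+\|f^\star\|^2)$.
\item For exponential decay and each $1\le t\le N$, with probability at least $1-Ce^{-ct}$,
\[
\Risk\ge\V\ge\sigma^2N/t .
\]
\end{enumerate}
\end{theorem}
\begin{sketchproof}
We use \eqref{eq:cut} three times. For polynomial decay and $m$ a small multiple of $N$, the right side is bounded and $\Psi_{\le m}^\top$ stretches every vector by at least $\sqrt N/2$. This bounds $\W$ from above. For $m$ a large multiple of $N$, the right side is close to $\I$, which bounds $\W$ from below. For exponential decay and $m=N-r$, the identity compares the first $m$ rows of $\W$ with the dual basis of $z_1,\dots,z_m$, whose vectors have squared length about $1/r$. See Appendix \ref{app:test}.
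\end{sketchproof}

For fixed $\delta$ and large $N$, part 2 gives $\Risk\ge c\sigma^2N/\log(2/\delta)$ with probability $1-\delta$. It also shows that $\Risk$ exceeds any fixed level $T\sigma^2$, $T\ge1$, with probability $1-Ce^{-cN/T}$.

\subsection{Dependence on the Confidence Level}

Theorem A.10 of \cite{cheng}, the formal version of their exponential case, asserts $\Risk\ge cN$ with probability $1-Ce^{-cN}$. Their Lemma A.7 asserts the lower bound of Theorem \ref{thm:cond}, part 2, with a constant independent of $\delta$. Neither strengthening holds.

\begin{proposition}[The constants must depend on the confidence level]\label{prop:sharp}
Assume exponential decay and Gaussian design. For each $\varepsilon>0$ there is $p>0$, independent of $M$ and $N$, such that for all large $N$
\[
\Prob\big(\V\le\varepsilon\sigma^2N\ \text{ and }\ \smin(\K)\ge\lambda_N/\varepsilon\big)\ge p .
\]
\end{proposition}
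\begin{sketchproof}
The first $N-r$ rows leave $r$ directions uncovered. With a probability independent of $N$, the next $r$ rows are very large in all these directions. The variance is then $O(\sigma^2N/r)$. See Appendix \ref{app:sharp}.
\end{sketchproof}

Taking $f^\star=0$, so that $\Risk=\V$, refutes the first assertion. The second fails because $\smax(\K)\le CN\lambda_1$ with probability tending to one.

\section{Discussion}\label{sec:discussion}

\subsection{Implicit Regularization}
The vector $\K_{>m}\K^{-1}y$ is the part of the labels fitted by the features beyond $m$. For polynomial decay and $m$ proportional to $N$, its norm is $O((N/m)^a\|y\|)$. As a result, our proof shows that \emph{every} singular value of $\W$ has order $N^{-1/2}$. The interpolant of any label vector, even one chosen after seeing the inputs, has $L^2$ norm comparable to the root mean square of the labels.

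\subsection{Limitations}
We treat the two decay laws of \cite{cheng}, and we do not recover the theory of benign overfitting. We also do not revisit the results of \cite{cheng} on dependent features and finite-rank truncation, which the classification does not need.

\subsection{Future Research}
We do not claim that the tail $e^{-ct}$ in Theorem \ref{thm:main} is optimal. Its exact form, and the limiting law of $\V/N$ if there is one, are natural next questions.

\appendix
\section{Proof}\label{app:proof}

The constants $c,C$ may differ between occurrences. For $j\ne k$ we have $\E\psi_j\,\E\psi_k=\E\psi_j\psi_k=0$, so at most one row of $\Psi$ is not centered. Call it $z_*$, and put $z_*=0$ if all rows are centered.

By Lemma \ref{lem:conc}(i) and the triangle inequality, all columns and all centered rows of $\Psi$ satisfy the hypothesis of Lemma \ref{lem:net}, with $\kappa'$ depending only on $\kappa$. With $C_0$ from that lemma, fix an integer $\eta\ge36C_0^2+1$ and put $n=\lfloor N/\eta\rfloor$. We assume $N\ge\eta$, since otherwise the theorems are vacuous for large $C$.

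\subsection{Condition Number}\label{app:cond}

\begin{lemma}[Norm bounds]\label{lem:norms}
Fix $g\in\R^M$ and weights $\mu_k\ge0$. Each of the following holds with probability at least $1-Ce^{-cN}$:
\begin{enumerate}
\item[(a)] $\|\Psi_{\le n}^\top h\|\ge\frac12\sqrt N\|h\|$ for all $h\in\R^n$;
\item[(b)] $\smin(\K)\ge\frac14N\lambda_{\eta N}$;
\item[(c)] $\|\Psi^\top g\|\le C\sqrt N\|g\|$;
\item[(d)] $\|\sum_k\mu_kz_kz_k^\top\|\le C(\sum_k\mu_k+N\max_k\mu_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is a case of Lemma \ref{lem:net}. For (a), take $Z=\Psi_{\le n}^\top$, $D=\I$ and $t=N/\eta$. In the other parts take $t=N$. For (b), let $Z$ consist of $(\eta-1)N$ centered rows among the first $\eta N$, and let $D=\I$. Then $\|Zv\|\ge\frac12\sqrt N\|v\|$ for all $v$, and $\K\succeq\lambda_{\eta N}Z^\top Z$. For (c) with $g\neq0$, take the single column $Z=\Psi^\top g/\|g\|$ and $D=\I$. For (d), take all centered rows and $D=\operatorname{diag}(\sqrt{\mu_k})$. The row $z_*$ adds at most $CN\max_k\mu_k$, by (c) for a coordinate vector.
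\end{proof}

\paragraph{Dual basis}
Given $k\le m\le N$, let $d_k$ be the distance from $z_k$ to the span of the other rows $z_j$, $j\le m$. Suppose that all $d_k$ are positive, and let $\Pi$ be the orthogonal projection onto $F=\operatorname{span}(z_1,\dots,z_m)$. The dual basis $u_1,\dots,u_m\in F$ is defined by $\Psi_{\le m}u_k=e_k$. It satisfies $\|u_k\|=1/d_k$ and $\Pi v=\sum_{k\le m}\ip{z_k}{v}u_k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dual}
\|\Pi v\|\le\sqrt\beta\,\|v\|_\K\quad\text{for all }v\in\R^N,\qquad\text{where }\beta=\sum_{k\le m}\frac1{\lambda_kd_k^2}.
\end{equation}

\paragraph{Two geometric series}
For exponential decay put $q=e^{-a/4}$, so that $\lambda_i\le Cq^{4(i-j)}\lambda_j$ for $i\ge j$. First, for any $\rho>0$,
\begin{equation}\label{eq:beta}
d_k\ge\rho\,q^{m-k}\text{ for all }k\le m\quad\Longrightarrow\quad\beta\le C/(\rho^2\lambda_m).
\end{equation}
Second, let $Y_j(v)=\sum_{i>j}q^{i-j}|\ip{z_i}{v}|$, where the sum runs over centered rows only. For a fixed unit vector $v$, Lemma \ref{lem:conc}(i) and the triangle inequality give $\|Y_j(v)\|_\sg\le C$. Hence, for any unit vector $v$ independent of the rows in the sum,
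\begin{equation}\label{eq:Y}
\Prob(Y_j(v)>s)\le2e^{-cs^2},\qquad\text{and}\qquad\|v\|_{\K_{>j}}\le C\sqrt{\lambda_j}\,Y_j(v)\ \text{ if }v\perp z_* .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
For both decay laws, Lemma \ref{lem:norms}(a) and (d) give
\[
\tfrac14N\lambda_1\le\lambda_1\|z_1\|^2\le\smax(\K)\le CN\lambda_1 .
\]
Part 1 follows from Lemma \ref{lem:norms}(b), as $\lambda_{\eta N}\ge c\lambda_N$.

For part 2 take $m=N$, so that $\Pi=\I$ almost surely. Each $d_k$ is the absolute value of a standard Gaussian variable, so $\Prob(d_k<s)\le s$. By a union bound, the hypothesis of \eqref{eq:beta} holds for $\rho=(1-q)\delta/2$ with probability at least $1-\delta/2$. Then \eqref{eq:dual} gives $\smin(\K)\ge1/\beta\ge c\delta^2\lambda_N$. Conversely, let $v$ be a unit normal to $z_1,\dots,z_{N-1}$. By \eqref{eq:Y}, with probability at least $1-\delta/2$ we have $\smin(\K)\le\|v\|_{\K_{>N-1}}^2\le C\lambda_N\log(2/\delta)$.
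\end{proof}

\subsection{Test Error}\label{app:test}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
We use Lemma \ref{lem:norms} a bounded number of times, so the total failure probability is at most $Ce^{-cN}$. For each fixed $m\ge n$, parts (b) and (d) give
\begin{equation}\label{eq:poly}
\smin(\K)\ge cN^{-a},\qquad\|\K_{>m}\|\le Cm^{-a},\qquad\|\K_{>m}\K^{-1}\|\le C_1(N/m)^a,
\end{equation}
with constants independent of $m$.

\emph{Variance, upper bound.} Take $m=n$. By Lemma \ref{lem:norms}(a), \eqref{eq:cut} and \eqref{eq:poly}, for all $y$,
\[
\tfrac12\sqrt N\|\W_{\le n}y\|\le\|y-\K_{>n}\K^{-1}y\|\le C\|y\|.
\]
By \eqref{eq:tail}, also $\|\W_{>n}y\|^2\le C\|y\|^2/N$. Hence $\|\W\|\le C/\sqrt N$.

\emph{Variance, lower bound.} Take $m=LN$, where the integer constant $L$ satisfies $C_1L^{-a}\le\frac12$. Lemma \ref{lem:norms}(d) with weights $0$ and $1$ gives $\|\Psi_{\le m}\|\le C\sqrt N$. By \eqref{eq:poly} and \eqref{eq:cut}, for all $y$,
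\[
\tfrac12\|y\|\le\|y-\K_{>m}\K^{-1}y\|\le C\sqrt N\|\W y\|.
\]
So all $N$ singular values of $\W$ have order $N^{-1/2}$, and $c\sigma^2\le\V\le C\sigma^2$.

\emph{Bias.} The matrix $Q=\I-\W\Psi^\top$ is the $\Hs$-orthogonal projection onto $\ker\Psi^\top$. This already gives $\B\le\lambda_1\|f^\star\|_\Hs^2$, and hence tempered overfitting.

For the refined bound write $f^\star=g+g'$, with $g$ supported on the first $n$ coordinates and $g'$ on the others. Lemma \ref{lem:norms}(c) and $\|\W\|\le C/\sqrt N$ give $\|Qg'\|\le C\|g'\|$. The vector $h=Qg$ satisfies $\|h_{>n}\|^2\le\lambda_n\|h\|_\Hs^2$. Since $\Psi^\top h=0$, it also satisfies
\[
\tfrac14N\|h_{\le n}\|^2\le\|\Psi_{\le n}^\top h_{\le n}\|^2=\|\Psi_{>n}^\top h_{>n}\|^2\le\|\K_{>n}\|\,\|h\|_\Hs^2\le CN\lambda_n\|h\|_\Hs^2 .
\]
As $\|h\|_\Hs\le\|g\|_\Hs$, we obtain $\B\le C(\lambda_n\|g\|_\Hs^2+\|g'\|^2)=C\sum_k\min\{\lambda_k,\lambda_n\}(\theta_k^\star)^2$. Finally, $\lambda_n\le C\lambda_N$.
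\end{proof}

We turn to exponential decay. Let $w_k\in\R^N$ be the $k$-th row of $\W$.

\begin{lemma}[The identity, row by row]\label{lem:row}
If $\K$ is invertible and $\Psi_{\le m}u=e_k$, then $\|u-w_k\|_\K\le\|u\|_{\K_{>m}}$.
\end{lemma}
\begin{proof}
Put $h=u-w_k$. The transpose of \eqref{eq:cut}, applied to $u$, reads $\K h=\K_{>m}u$. Since $0\preceq\K_{>m}\preceq\K$, Cauchy--Schwarz gives $\|h\|_\K^2=h^\top\K_{>m}u\le\|h\|_\K\|u\|_{\K_{>m}}$.
\end{proof}

\begin{lemma}[Diagonal dominance]\label{lem:dom}
Let $1\le r<N$ and $m=N-r$, and suppose that $z_1,\dots,z_m$ are centered. With probability at least $1-Ce^{-cr}$, we have $d_k\ge\frac14\sqrt r\,q^{m-k}$ for all $k\le m$.
\end{lemma}
\begin{proof}
Let $v_j$ be the $j$-th Gram--Schmidt vector. That is, $v_j$ is a unit vector determined by $z_1,\dots,z_j$ and orthogonal to $z_1,\dots,z_{j-1}$, and $\ip{z_j}{v_j}$ is the distance from $z_j$ to their span. This span has codimension at least $N-j$. By Lemma \ref{lem:conc}(ii) and \eqref{eq:Y}, the bounds
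\[
\ip{z_j}{v_j}\ge\tfrac12\sqrt{N-j},\qquad Y_j(v_j)\le\tfrac14\sqrt{N-j}
\]
fail with probability at most $4e^{-c(N-j)}$. So they hold for all $j\le m$ with probability at least $1-Ce^{-cr}$.

On this event take any $x\in\R^m$ with $x_k=1$, and let $j$ maximize $q^{m-j}|x_j|$. Then $|x_j|\ge q^{m-k}$, and $|x_i|\le q^{i-j}|x_j|$ for $i>j$. Taking the inner product with $v_j$ removes the terms $i<j$, so
\[
\Big\|\sum_{i\le m}x_iz_i\Big\|\ge|x_j|\big(\ip{z_j}{v_j}-Y_j(v_j)\big)\ge\tfrac14\sqrt r\,q^{m-k}.
\]
The infimum of the left side over such $x$ is $d_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
If one feature is not centered, renumber it to come last. This permutes the rows of $\W$ and shifts the other indices by at most one, so \eqref{eq:dual}--\eqref{eq:Y} remain valid. By enlarging $C$, we may assume $t\ge64$. Put $r=\lfloor t/64\rfloor$ and $m=N-r\ge N/2$.

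Let $\mathcal E$ be the event that $\K$ is invertible and the conclusion of Lemma \ref{lem:dom} holds. By that lemma and Lemma \ref{lem:norms}(b), $\Prob(\mathcal E)\ge1-Ce^{-cr}$. On $\mathcal E$, \eqref{eq:beta} gives $\beta\le C/(r\lambda_m)$.

For $k\le m$, let $p_k$ be the component of $z_k$ orthogonal to $z_*$ and to the other $z_j$, $j\le m$. If $p_k\ne0$, then $u=p_k/\|p_k\|^2$ satisfies $\Psi_{\le m}u=e_k$, and so $\Pi u=u_k$. On $\mathcal E$, by \eqref{eq:dual}, Lemma \ref{lem:row} and \eqref{eq:Y},
\begin{equation}\label{eq:wk}
\|w_k\|\ge\|u_k\|-\|\Pi(u-w_k)\|\ge\frac1{d_k}-\sqrt\beta\,\|u\|_{\K_{>m}}\ge\frac1{d_k}-\frac{C_2\,Y_m(p_k/\|p_k\|)}{\sqrt r\,\|p_k\|}.
\end{equation}
Call $k$ \emph{good} if
\[
d_k\le2\sqrt r,\qquad\|p_k\|\ge\tfrac12\sqrt r,\qquad Y_m(p_k/\|p_k\|)\le\sqrt r/(8C_2).
\]
For such $k$, \eqref{eq:wk} gives $\|w_k\|\ge1/(4\sqrt r)$.

Both $d_k$ and $\|p_k\|$ are distances from $z_k$ to subspaces independent of $z_k$. The first subspace has codimension $r+1\le2r$ whenever the other $m-1$ rows are linearly independent, as they are on $\mathcal E$. The second always has codimension at least $r$. Moreover, $p_k$ is independent of the centered rows beyond $m$. Lemma \ref{lem:conc}(ii) and \eqref{eq:Y} therefore give
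\[
\Prob(\mathcal E\cap\{k\text{ is not good}\})\le6e^{-cr}.
\]
By Markov's inequality, the probability that $\mathcal E$ holds and fewer than $m/2$ indices are good is at most $12e^{-cr}$. Hence, with probability at least $1-Ce^{-ct}$,
\[
\frac{\V}{\sigma^2}\ge\sum_{k\le m}\|w_k\|^2\ge\frac m2\cdot\frac1{16r}\ge\frac N{64r}\ge\frac Nt.\qedhere
\]
\end{proof}

\subsection{Dependence on the Confidence Level}\label{app:sharp}

This subsection is not used in the proofs of the two theorems.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Fix $r\ge2$, let $N>r$, and put $m=N-r$. The constants $c,C$ below do not depend on $r$. Let $Z$ be the matrix with rows $z_{m+1},\dots,z_N$. Since $d_k^2\sim\chi^2_{r+1}$, we have $\E\|u_k\|^2=1/(r-1)\le2/r$. Also $\E\ip{z_i}{u_k}^2=\E\|u_k\|^2$ for $i>m$. Summing geometric series and applying Markov's inequality, with probability at least $1/2$ we have
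\begin{equation}\label{eq:three}
\beta\le\frac C{r\lambda_m},\qquad
\gamma:=\sum_{k\le m}\frac{\|Zu_k\|^2}{\lambda_k}\le\frac C{\lambda_m},\qquad
\sum_{k\le m}\Big(\|u_k\|^2+\frac{\|u_k\|_{\K_{>m}}^2}{\lambda_m}\Big)\le\frac{CN}r .
\end{equation}
This event depends only on $z_1,\dots,z_m$ and on the projections $\Pi z_i$, $i>m$. Given these vectors, the restriction of $Z$ to $F^\perp$ is, in an orthonormal basis, a standard Gaussian $r\times r$ matrix. Its smallest singular value exceeds $\sqrt r\,e^{ar/2}$ with a probability $\pi_r>0$ that depends only on $r$ and $a$. So both events hold with probability at least $\pi_r/2$. Assume that they do.

The argument for \eqref{eq:dual} also gives $\|Z\Pi v\|\le\sqrt\gamma\,\|v\|_\K$. Hence, for all $v$,
\[
\sqrt r\,e^{ar/2}\|v-\Pi v\|\le\|Zv\|+\|Z\Pi v\|\le\big(\lambda_N^{-1/2}+\sqrt\gamma\big)\|v\|_\K\le Ce^{ar/2}\lambda_m^{-1/2}\|v\|_\K .
\]
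Together with \eqref{eq:dual} and \eqref{eq:three}, this gives $\smin(\K)\ge cr\lambda_m\ge cr\lambda_N$. By Lemma \ref{lem:row}, \eqref{eq:tail} and \eqref{eq:three},
\[
\|\W\|_F^2\le2\sum_{k\le m}\Big(\|u_k\|^2+\frac{\|u_k\|_{\K_{>m}}^2}{\smin(\K)}\Big)+\frac{N\lambda_m}{\smin(\K)}\le\frac{CN}r .
\]
Choose $r$ large in terms of $\varepsilon$, and take $p=\pi_r/2$.
\end{proof}

\section{Technical Lemmata}\label{app:tech}

The sub-Gaussian norm is $\|X\|_\sg=\inf\{s>0:\E e^{X^2/s^2}\le2\}$. Markov's inequality gives $\Prob(|X|>s)\le2\exp(-s^2/\|X\|_\sg^2)$. The next lemma is the only probabilistic result that we quote.

\begin{lemma}[Concentration for one vector]\label{lem:conc}
Let $\xi$ have independent centered entries with variance one and sub-Gaussian norm at most $\kappa$. There are $c,C>0$, depending only on $\kappa$, such that:
\begin{enumerate}
\item[(i)] $\|\ip{\xi}{v}\|_\sg\le C\|v\|$ for every fixed vector $v$ \cite[Proposition 2.6.1]{vershynin};
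\item[(ii)] $\Prob\big(\big|\|A\xi\|-\|A\|_F\big|>s\|A\|\big)\le2e^{-cs^2}$ for every fixed matrix $A$ and $s\ge0$ \cite[Theorem 2.1]{rv13}.
\end{enumerate}
\end{lemma}

When $A$ is an orthogonal projection, (ii) says that the distance from $\xi$ to a fixed subspace of codimension $d$ is within $s$ of $\sqrt d$, except with probability $2e^{-cs^2}$. The following consequence is standard (compare \cite[Chapter 4]{vershynin} and \cite[Lemma 2]{chinot}).

\begin{lemma}[Net argument]\label{lem:net}
Let $Z$ have independent rows $Z_j\in\R^d$ with $\E\ip{Z_j}{v}^2=1$ and $\|\ip{Z_j}{v}\|_\sg\le\kappa'$ for all unit $v$. There is $C_0=C_0(\kappa')>0$ such that, for each fixed diagonal matrix $D$ and each $t\ge d$, with probability at least $1-2e^{-t}$,
\[
\big|\|DZv\|-\|D\|_F\big|\le\tfrac13\|D\|_F+C_0\sqrt t\,\|D\|\qquad\text{for all unit }v\in\R^d .
\]
\end{lemma}
\begin{proof}
Fix a unit vector $v$. Multiplying the entries of $Zv$ by independent random signs centers them and does not change $\|DZv\|$. By Lemma \ref{lem:conc}(ii), the left side is therefore at most $\Delta=C\sqrt t\,\|D\|$, except with probability $2e^{-4t}$.

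By the volume bound, the unit sphere has a $\frac14$-net with at most $9^d\le e^{3t}$ points. With probability at least $1-2e^{-t}$, the estimate holds on the whole net. Then $\|DZ\|\le\|D\|_F+\Delta+\frac14\|DZ\|$, so $\|DZ\|\le\frac43(\|D\|_F+\Delta)$. For an arbitrary unit $v$, the left side is thus at most $\Delta+\frac14\|DZ\|\le\frac13\|D\|_F+\frac43\Delta$.
\end{proof}

\end{document}
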